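# Off-Policy Fitted Q-Evaluation with Singular Function Approximators: Tangent Correction and Inference Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitted Q-Evaluation (FQE) is commonly run with neural networks. Zhang, Zhang, Ni and Wang (2022) proved that FQE with a differentiable class is asymptotically normal and obeys a variance-aware error bound. They assume policy completeness, a unique root of the estimating equation, and a non-singular Jacobian. These conditions exclude every network with two interchangeable hidden units. We remove all three for real-analytic classes, including overparameterized tanh, GELU and softmax networks. We keep realizability and a coverage condition that holds, for such networks, whenever the logged features have a density. Plain FQE then satisfies both conclusions at almost every true parameter, although both can fail at singular ones. A linear correction in the tangent space of a pilot fit restores them at *every* parameter, with normality holding conditionally on the pilot data. The leading error term is bounded by a restricted $\chi^2$-divergence, and no density ratio is needed. Analyticity cannot be weakened to infinite differentiability: for one smooth one-parameter class, no estimator is root-$K$ consistent at every instance.

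## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a target policy, given $K$ episodes logged under another policy. FQE solves one regression per time step and integrates the last fitted function. For nonlinear parametric classes, its inference theory is due to Zhang et al. (2022, Theorems 6.1 and 6.5). They show that $\sqrt K$ times the error converges to $\mathcal N(0,\sigma^2)$, and they give a finite-sample bound with the same variance. Distribution shift enters only through the tangent space of the class, so the target policy need not have a density with respect to the data.

Their argument needs an identifiable parameter and a non-singular gradient covariance. Suppose the class allows two hidden units to be swapped. If the swap moves the true parameter, that parameter is not identifiable. If it does not, two gradient coordinates coincide and the covariance is singular. Overparameterization is more serious than such symmetries. Near a function that uses fewer units than are available, the class need not be a manifold, and there may be no single tangent space to expand in.

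This paper rests on one observation. Along an analytic arc starting at a true parameter, the error of the fitted function is $t^pa+O(t^{p+1})$ for some $p\ge1$. Its derivative is parallel to it to leading order, whatever $p$ is. So *the error lies almost in the tangent space at the estimate*, even when the truth is singular, and a linear correction on fresh data can remove it.

We make three contributions.

1. **Every parameter.** For every analytic class, tangent-corrected FQE is conditionally asymptotically normal and obeys variance-aware and reward-free bounds (Theorems 6.2 and 6.3). Identifiability, a rank condition and completeness are not required. The theorems also cover the setting of Zhang et al., where the limiting variance is at most theirs.
2. **Almost every parameter.** Plain FQE is asymptotically normal at almost every parameter of an analytic class. Its finite-sample remainder is $O(\log(4/\delta)/K)$, whereas the earlier remainder depends on $\delta$ through an unspecified function (Theorem 6.4).
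3. **Limits.** At singular points plain FQE can fail. For any estimator, the guarantee cannot be made uniform over instances or extended to all $C^\infty$ classes (Theorem 8.1).

## 2 Related Work

**OPE with Linear Function Approximation.** Duan et al. (2020) introduced the restricted $\chi^2$-divergence for FQE, and Hao et al. (2021) proved normality and bootstrap consistency. Wang et al. (2024) treat linear sieves under completeness. Van der Laan et al. (2025) give efficient inference when the Q-function lies in a linear space on which the value has a Riesz representer. The linear span of a network class is typically dense in $L^2$, so applying that theory to the span brings back the density ratio.

**OPE with Nonlinear Approximation.** Kallus and Uehara (2020) allow general learners but need density ratios. Ji et al. (2022) obtain nonparametric rates for deep networks. Yin et al. (2023) study policy learning with differentiable classes under uniform identifiability and non-singularity. Van der Laan and Kallus (2025) remove completeness by weighting with occupancy ratios.

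**Singular Models.** Non-normal limits at singularities are well known (Fukumizu, 2003; Drton, 2009; Watanabe, 2009). Existing remedies use conservative likelihood tests (Wasserman et al., 2020) or a known source of identification failure (Han and McCloskey, 2019). Normal limits for networks have been obtained in kernel and random-weight regimes (Yan et al., 2025; Ballarin et al., 2026). We know of no earlier normal limit for a functional at every point of an arbitrary analytic class under restricted coverage, even for $H=1$.

| Work | Class | Key assumptions | Result |
|---|---|---|---|
| Kallus and Uehara (2020) | General | Density ratios, nuisance rates | Normality, unrestricted variance |
| Zhang et al. (2022) | $C^3$ | Completeness, unique root, non-singularity | Normality, restricted $\chi^2$ bound |
| Wang et al. (2024) | Linear sieve | Completeness, bounded densities | Root-$K$ rate |
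| van der Laan et al. (2025) | Linear space | Riesz representer on the space | Normality, efficiency |
| **This paper** | Analytic, or as in Zhang et al. | Realizability, class coverage | Conditional normality and restricted $\chi^2$ bound at every parameter |

**Borrowed Ideas.** Our correction uses a doubly robust score with Riesz weights (Kallus and Uehara, 2020; Chernozhukov et al., 2022). Choosing weights of minimal variance goes back to Chamberlain (1987). Studentizing conditionally on a direction learned from a separate sample appears in Kim and Ramdas (2024). The arc argument is the classical proof of Whitney's (1965) secant condition at a point, which we adapt to Banach-valued maps. Related properties of analytic families appear in Roytwarf and Yomdin (1997) and Watanabe (2009). Our contribution is to use this geometry to control the bias at singular points.

## 3 Preliminaries

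**Markov Decision Process.** Let $\mathcal X=\mathcal S\times\mathcal A$ be a standard Borel space and let $H$ be the horizon. At $x=(s,a)$, a fixed kernel draws a reward $r\in[0,1]$ and a next state $s'$. The target policy $\pi$ and the initial distribution are known. Let $\mu_h$ be the law of the $h$-th state-action pair under $\pi$, and put
$$g^\pi(s)=\int g(s,a)\,\pi(da\mid s),\qquad Pg(x)=\mathbb E[g^\pi(s')\mid x].$$
Then $\mu_{h+1}(g)=\mu_h(Pg)$. The Q-functions satisfy $Q_{H+1}=0$ and $Q_h=\mathbb E[r\mid x]+PQ_{h+1}$, and the value is $v_\pi=\mu_1(Q_1)$. The Bellman noise is $\varepsilon_h=r+Q^\pi_{h+1}(s')-Q_h(x)$.

**Off-Policy Evaluation.** We observe $K$ i.i.d. episodes of $H$ transitions each. For a function $F$ of a transition, $\overline F(\tau)$ is its average along the episode $\tau$. We write $\mathbb EF$ for the mean of $\overline F$, and $\mathbb E_{\mathcal D}F$ for its average over a set $\mathcal D$ of episodes. The pooled law of the logged state-action pairs is $\bar\mu$.

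**Notation.** $\mathcal B$ is the space of bounded measurable functions on $\mathcal X$, with supremum norm $\|\cdot\|$. The norm and inner product of $L^2(\bar\mu)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. For a tuple $g=(g_1,\dots,g_H)$ we set $g_{H+1}=0$ and $\|g\|=\max_h\|g_h\|$. With the convention $0/0=0$, define
$$\chi^2_{\mathcal G}(\mu,\bar\mu)=\sup_{g\in\mathcal G}\frac{\mu(g)^2}{\|g\|_2^2}-1 .$$
Constants $C$ may depend on the MDP, the policies, the classes and the dictionary below, but never on sample sizes or on $\delta$. All minimizers are selected measurably.

## 4 Fitted Q-Evaluation with a Tangent Correction

### 4.1 FQE Algorithm

Let $\mathcal F_h=\{f_h(\theta):\theta\in\Theta_h\}\subset\mathcal B$ with $\Theta_h\subset\mathbb R^d$. On a sample $\mathcal D$, FQE sets $\widetilde Q_{H+1}=0$ and, for $h=H,\dots,1$,
$$\widetilde\theta_h\in\arg\min_{\theta\in\Theta_h}\mathbb E_{\mathcal D}\big(r+\widetilde Q^\pi_{h+1}(s')-f_h(\theta)(x)\big)^2,\qquad \widetilde Q_h=f_h(\widetilde\theta_h).$$
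Any minimizer may be used. The residuals are $\widetilde\varepsilon_h=r+\widetilde Q_{h+1}^\pi(s')-\widetilde Q_h(x)$. When $\mathcal D$ is the whole sample, $\widehat v^{\rm FQE}=\mu_1(\widetilde Q_1)$ is the plain FQE estimator.

### 4.2 The Correction

The tangent space at $\theta$ is $T_h(\theta)=\{u^\top\nabla f_h(\theta):u\in\mathbb R^d\}$. For weights $w\in L^2(\bar\mu)^H$, define
$$b(w,g)=\mathbb E\sum_{h}w_h(x)\big(g_h(x)-g^\pi_{h+1}(s')\big),\qquad \operatorname{sd}(w)^2=\frac1H\,\mathbb E\Big(\sum_hw_h\varepsilon_h\Big)^2 .$$
The terms of $\overline{\sum_hw_h\varepsilon_h}$ are martingale differences along an episode, so its standard deviation is $\operatorname{sd}(w)$. We say that $w$ **balances** $T=\prod_hT_h$ if $b(w,g)=\mu_1(g_1)$ for all $g\in T$.

Fix a dictionary $\psi_1,\psi_2,\ldots\in\mathcal B$ with dense span in $L^2(\bar\mu)$. The indicators of a countable generating algebra work for every $\bar\mu$.

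**Algorithm 1 (Tangent-Corrected FQE).** Let $K\ge100$, $n=\lceil K/\log K\rceil$, $m=K-2n$ and $\Lambda=\lceil\log n\rceil$. Split the episodes into $\mathcal D_1,\mathcal D_2,\mathcal D_3$, of sizes $n,n,m$.

1. Run FQE on $\mathcal D_1$. Put $\widetilde T=\prod_hT_h(\widetilde\theta_h)$ and $W=\prod_h\big(T_h(\widetilde\theta_h)+\operatorname{span}(\psi_1,\dots,\psi_\Lambda)\big)$.
2. Define $\widehat b$ and $\widehat{\operatorname{sd}}$ by replacing $\mathbb E$ with $\mathbb E_{\mathcal D_2}$ and $\varepsilon_h$ with $\widetilde\varepsilon_h$. Let $\widehat w$ minimize $\widehat{\operatorname{sd}}(w)$ subject to
$$w\in W,\qquad\|w\|\le\Lambda,\qquad\widehat b(w,g)=\mu_1(g_1)\ \text{ for all }g\in\widetilde T .$$
If this convex program is infeasible, set $\widehat w=0$.
3. Put $Y(\tau)=\mu_1(\widetilde Q_1)+\overline{\sum_h\widehat w_h\widetilde\varepsilon_h}(\tau)$. Return the empirical mean $\widehat v_\pi$ and empirical variance $\widehat\sigma^2$ of $Y$ over $\mathcal D_3$.

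## 5 Assumptions

**Assumption 5.1 (Compactness and Realizability).** Each $\Theta_h$ is compact and $Q_h\in\mathcal F_h$.

Call $\mathcal F_h$ **analytic** if $f_h$ is a real-analytic map into $\mathcal B$ on a connected open set containing $\Theta_h$. To include the earlier theory, we also admit non-analytic classes that are manifolds near the truth.

**Definition 5.2.** $Q_h$ is **regular** if there are a finite-dimensional space $\mathcal G_h\subset\mathcal B$ and a $C^3$ map $\Psi_h$, from a closed ball about $0$ in $\mathcal G_h$ into $\mathcal F_h-Q_h$, with the following properties. First, $\Psi_h(0)=0$ and $D\Psi_h(0)=\mathrm{id}$. Second, whenever $\theta\in\Theta_h$ and $f_h(\theta)$ is close enough to $Q_h$,
$$f_h(\theta)=Q_h+\Psi_h(y),\qquad T_h(\theta)=\operatorname{range}D\Psi_h(y)$$
for some $y$ with $\|y\|\le2\|f_h(\theta)-Q_h\|$.

**Assumption 5.3 (Smoothness).** Each $f_h$ is $C^3$ into $\mathcal B$ on a neighborhood of $\Theta_h$. For each $h$, either $\mathcal F_h$ is analytic or $Q_h$ is regular.

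**Assumption 5.4 (Data Coverage).** There are $L\ge1$ and $\rho>0$ such that $\|g\|\le L\|g\|_2$ for all $g\in\mathcal F_h-Q_h$, and for all $g\in T_h(\theta)$ with $\theta\in\Theta_h$ and $\|f_h(\theta)-Q_h\|\le\rho$.

These three assumptions are in force in Sections 6 and 7. The algorithm does not use $L$ or $\rho$. We do not assume *policy completeness*, which says that $\mathbb E[r\mid x]+Pf\in\mathcal F_h$ for all $f\in\mathcal F_{h+1}$.

**Proposition 5.5.** *Assumptions 5.3 and 5.4 follow from Assumption 5.1 in each of these cases.*

*(a) $f_h(\theta)(x)=F_h(\theta,\phi(x))$, where $\phi:\mathcal X\to\mathbb R^p$ is bounded and $F_h$ is real-analytic on $\mathbb R^d\times\mathbb R^p$. The support of the law of $\phi$ under $\bar\mu$ either has positive Lebesgue measure or contains $\phi(\mathcal X)$.*

*(b) The hypotheses of Zhang et al. (2022, Theorem 6.1) hold. That is, the class is $C^3$ near $\Theta_h$ and policy complete, and the true parameter $\theta^*$ is interior. Moreover, $\theta^*$ is the only root of*
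$$Z_h(\theta)=\mathbb E\big[\big(f_h(\theta_h)-r-f_{h+1}(\theta_{h+1})^\pi\big)\nabla f_h(\theta_h)\big],\qquad h\le H,$$
*and $Z$ has a non-singular Jacobian there. In this case every $Q_h$ is regular.*

Case (a) covers networks of any fixed width and depth built from tanh, sigmoid, softplus, GELU, polynomial and softmax units. It places no condition on the target policy, which may be deterministic or leave the support of the data.

## 6 Inference Theory for Singular FQE Estimators

### 6.1 Geometry of the Function Class

**Theorem 6.1.** *After decreasing $\rho$, there is $\gamma\in(0,1]$ such that the following hold.*

*(i) If $\theta\in\Theta_h$ and $\|f_h(\theta)-Q_h\|\le\rho$, then*
$$\inf_{g\in T_h(\theta)}\|Q_h-f_h(\theta)-g\|\le C\,\|Q_h-f_h(\theta)\|^{1+\gamma}.$$

*(ii) The unit vectors of all these tangent spaces form a relatively compact subset of $\mathcal B$.*

*(iii) If $\mathcal F_h$ is analytic, then $f_h(\theta^*)$ is regular for Lebesgue-almost every $\theta^*\in\operatorname{int}\Theta_h$.*

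The proof is in Appendix A.

### 6.2 Asymptotic Normality and Variance

Write $T^k\to T$ if, for each $h$, the spaces $T^k_h$ have $L^2(\bar\mu)$-orthonormal bases converging uniformly to one of $T_h$. Let $\mathbb T$ be the set of limits of $\prod_hT_h(\theta^k_h)$ along sequences with $f_h(\theta^k_h)\to Q_h$. By Theorem 6.1(ii) and coverage, every such sequence has a convergent subsequence. The limits still satisfy $\|g\|\le L\|g\|_2$. Define
$$\bar\sigma=\sup_{T\in\mathbb T}\ \inf\{\operatorname{sd}(w):w\text{ balances }T\},\qquad \chi_h^2=\sup_{T\in\mathbb T}\chi^2_{T_h+PT_{h+1}}(\mu_h,\bar\mu).$$
Lemma B.2 shows that $\bar\sigma<\infty$. Let $\sigma_K^2=\operatorname{Var}(Y\mid\mathcal D_1,\mathcal D_2)$ and $a_K=K^{-\gamma/2}\log^4K$. Let $W_1$ be the Wasserstein distance and $\Phi$ the standard normal distribution function.

**Theorem 6.2 (Asymptotic Normality).**

*(i) With probability at least $1-1/K$,*
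$$W_1\Big(\operatorname{Law}\big(\sqrt m(\widehat v_\pi-v_\pi)\mid\mathcal D_1,\mathcal D_2\big),\ \mathcal N(0,\sigma_K^2)\Big)\le Ca_K .$$

*(ii) For every $t\in(0,1]$,*
$$\sup_z\Big|\mathbb P\big(\sqrt m(\widehat v_\pi-v_\pi)\le z\widehat\sigma\big)-\Phi(z)\Big|\le\frac{Ca_K}t+\mathbb P(\sigma_K<t).$$

*(iii) $\sigma_K\le\bar\sigma+o_P(1)$. If every $Q_h$ is regular, then $\sqrt K(\widehat v_\pi-v_\pi)\xrightarrow{d}\mathcal N(0,\bar\sigma^2)$.*

At a singular point the pilot tangent space may stay random as $K$ grows, and so may $\sigma_K$. This is why the result is stated conditionally or after studentizing.

### 6.3 Finite Sample Error Upper Bound

**Theorem 6.3.** *(i) Variance-aware bound. For every $\eta>0$ there is $C_\eta$ such that, for all $K\ge100$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\widehat v_\pi-v_\pi|\le(\bar\sigma+\eta)\sqrt{\frac{2\log(4/\delta)}K}+C_\eta\frac{\log^4(K/\delta)}{K^{(1+\gamma)/2}} .$$

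*(ii) Reward-free bound. The leading term satisfies*
$$\bar\sigma\sqrt{\frac{2\log(4/\delta)}K}\le\sum_{h=1}^H(H-h+1)\sqrt{1+\chi_h^2}\ \sqrt{\frac{\log(4/\delta)}{2KH}} .$$

**Proof outline.** Given the first two batches, $\widehat v_\pi$ is an i.i.d. average. Its bias is $b(\widehat w,\Delta)-\mu_1(\Delta_1)$, where $\Delta=Q-\widetilde Q$. Balancing makes the contribution of the tangential part of $\Delta$ second order. The rest of $\Delta$ is $O(\|\Delta\|^{1+\gamma})$ by Theorem 6.1. Appendix B proves Theorems 6.2 and 6.3 in full.

**Remarks.** Bound (ii) has the form of the bound of Zhang et al., and each divergence is taken over a space of dimension at most $2d$. As in their work, the remainder depends on the instance. Without completeness, $\chi_h^2$ may be infinite, and $\bar\sigma$ and $C_\eta$ may grow exponentially in $H$. There is thus no conflict with the lower bounds of Wang et al. (2021).

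### 6.4 Special Case: Regular Points

Suppose every $Q_h=f_h(\theta_h^*)$ is regular. Then $\mathcal G_h=T_h(\theta^*_h)$, and $\mathbb T$ consists of $\mathcal G=\prod_h\mathcal G_h$ alone. By Lemma B.2, a unique $w^*\in\mathcal G$ balances $\mathcal G$. Put $\sigma=\operatorname{sd}(w^*)$, so that $\bar\sigma\le\sigma$.

**Theorem 6.4 (Plain FQE).** *If every $Q_h$ is regular, then $\sqrt K(\widehat v^{\rm FQE}-v_\pi)\xrightarrow d\mathcal N(0,\sigma^2)$. For all $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\widehat v^{\rm FQE}-v_\pi|\le\sigma\sqrt{\frac{2\log(4/\delta)}K}+\frac{C\log(4/\delta)}K .$$
*If policy completeness also holds, then $\chi_h^2=\chi^2_{\mathcal G_h}(\mu_h,\bar\mu)$, Theorem 6.3(ii) holds with $\sigma$ in place of $\bar\sigma$, and*
$$\sigma^2=\frac1H\sum_{i,j=1}^H\nu_i^\top\Sigma_i^{+}\Omega_{i,j}\Sigma_j^{+}\nu_j .$$
*Here $\dot f_h=\nabla f_h(\theta_h^*)$, $\nu_h=\mu_h(\dot f_h)$, $\Sigma_h=\mathbb E\dot f_h\dot f_h^\top$, $\Omega_{i,j}=\mathbb E\dot f_i\dot f_j^\top\varepsilon_i\varepsilon_j$, and $^+$ denotes the pseudo-inverse.*

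In case (b) of Proposition 5.5, this is the variance of Zhang et al. By Theorem 6.1(iii), the theorem also applies at almost every interior parameter in case (a).

The inequality $\bar\sigma\le\sigma$ can be strict. For $H=1$ and a linear class, it expresses the known gain of weighted over ordinary least squares.

## 7 Bootstrapping and Confidence Intervals

Let $\widehat v^\circ_\pi$ be the mean of $m$ scores resampled with replacement from $\{Y(\tau):\tau\in\mathcal D_3\}$. No network is refitted. For $\alpha\in(0,1)$, define
$$\mathrm{CI}(\alpha)=\Big[\widehat v_\pi\pm\Phi^{-1}(1-\alpha/2)\,\frac{\widehat\sigma+1/\log K}{\sqrt m}\Big].$$

**Corollary 7.1.** *(i) With probability at least $1-C/K$, the bootstrap law of $\sqrt m(\widehat v^\circ_\pi-\widehat v_\pi)$ is within $Ca_K$, in $W_1$, of the conditional law in Theorem 6.2(i).*

*(ii) $\liminf_K\mathbb P(v_\pi\in\mathrm{CI}(\alpha))\ge1-\alpha$. The probability tends to $1-\alpha$ if $1/\sigma_K=O_P(1)$.*

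*(iii) Suppose all tangent spaces contain the constants, as they do for networks with an output bias, and $\operatorname{Var}(r\mid x,s')\ge c>0$. Then $\sigma_K^2\ge cH-o_P(1)$, and $\sqrt m(\widehat v_\pi-v_\pi)/\widehat\sigma\xrightarrow d\mathcal N(0,1)$.*

## 8 Information-Theoretic Lower Bounds

All three examples below have $H=1$, where realizability and completeness coincide.

**Theorem 8.1.**

*(a) A correction is needed. For each $d$ there is an on-policy instance with an analytic class, satisfying our assumptions with $\bar\sigma\le1/2$, on which*
$$\sqrt K(\widehat v^{\rm FQE}-v_\pi)\xrightarrow d\frac1{2\sqrt d}\sum_{i=1}^d\max(N_i,0),\qquad N_i\text{ i.i.d. }\mathcal N(0,1).$$
*This limit is not normal. It has mean $\sqrt{d/(8\pi)}$ and variance at most $1/4$.*

*(b) The remainder cannot be uniform. For each integer $M\ge2$ there are a two-parameter analytic class and a pair of policies with the following properties. Every realizable instance satisfies our assumptions, with $\bar\sigma$ bounded by an absolute constant. Yet for every $K\ge\log M$, every estimator has error at least $\frac14\sqrt{\log M/K}$ with probability at least $1/4$ on some such instance.*

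*(c) Infinite differentiability is not enough. There are a one-parameter $C^\infty$ class and a pair of policies such that every realizable instance satisfies Assumption 5.4 with $L=9$, and the following holds. For every estimator sequence $\check v_K$ there is one realizable instance on which*
$$\limsup_{K\to\infty}\mathbb P\big(\sqrt K\,|\check v_K-v_\pi|>t\big)\ge\tfrac14\qquad\text{for every }t>0 .$$

The proofs of (b) and (c) use the mixture method for nonconvex classes, as in Cai and Low (2004). The passage to one fixed instance follows the approach of Antos et al. (2000).

## 9 Summary and Future Work

For analytic classes, normal inference and restricted $\chi^2$ bounds do not require identifiability, non-singularity or completeness. Plain FQE is normal at almost every parameter, and a tangent correction handles the rest. Our results are pointwise in the instance and assume exact, unregularized least-squares minimizers. Singular points of ReLU networks are not covered. It also remains open to compute $\gamma$ for specific architectures.

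## Appendix A. Proof of Theorem 6.1 and Proposition 5.5

### A.1 Preliminaries on Subanalytic Sets

Call a set *definable* if it is globally subanalytic. We use four standard facts (Bierstone and Milman, 1988; van den Dries and Miller, 1996).

- **(F1)** Semialgebraic sets are definable, as are graphs of analytic functions restricted to compact cubes. Any set described from definable sets by a first-order formula is definable.
- **(F2)** If $a$ lies in the closure of a definable set $X$, some analytic arc $c$ on $(-1,1)$ has $c(0)=a$ and $c((0,1))\subset X$.
- **(F3)** A definable function of $t>0$ that tends to zero as $t\downarrow0$ is $O(t^\gamma)$ for some $\gamma>0$.
- **(F4)** A definable set with empty interior is Lebesgue null. A definable relation with nonempty fibers over a nonempty open set has a $C^1$ selection on some nonempty open subset.

Every separable Banach space has a bounded linear injection $J$ into $\ell^2$. Indeed, take $Jg=(2^{-i}\lambda_i(g))_i$ for a separating sequence of functionals $\lambda_i$ of norm one.

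### A.2 Analytic Maps into a Banach Space

**Lemma A.1.** *Let $G$ be an analytic map from an open set $U\subset\mathbb R^k$ into a Banach space $\mathcal E$, and let $\Theta\subset U$ be compact.*

*(a) The set $\{G(\theta)/\|G(\theta)\|:\theta\in\Theta,\ G(\theta)\ne0\}$ is relatively compact.*

*(b) For some $\gamma\in(0,1]$ and all $\theta\in\Theta$, we have $\inf_u\|G(\theta)-DG(\theta)u\|\le C\|G(\theta)\|^{1+\gamma}$.*

*Proof.* By compactness it suffices to work near one point. After an affine change of variables, $G(\theta)=\sum_\alpha\theta^\alpha g_\alpha$ on $(-1,1)^k$ with $\sum_\alpha\|g_\alpha\|<\infty$. We work on the cube $\Gamma=[-\frac12,\frac12]^k$.

*Step 1: lift to a Hilbert space.* The operator $S:\ell^2(\mathbb N^k)\to\mathcal E$ given by $Sc=\sum_\alpha c_\alpha g_\alpha$ is a norm limit of finite-rank operators, so it is compact. Let $E(\theta)$ be the orthogonal projection of $(\theta^\alpha)_\alpha$ onto $\mathcal H=(\ker S)^\perp$. Then $E$ is analytic, $G=SE$, and $S$ is injective on $\mathcal H$. Choose $J$ as above on the closure of the range of $S$. Inner products among $E$ and its derivatives are analytic, as is $\|JSE\|^2$. By (F1), the sets and functions used below are definable.

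*Step 2: $\|E\|\le C\|G\|$ on $\Gamma$.* It suffices to bound $q=\|JSE\|/\|E\|$ away from zero on $\{E\ne0\}$. Otherwise (F2), applied to the graph of $q$, gives an analytic arc $\theta(t)$ along which $q\to0$. Write $E(\theta(t))=t^pa+O(t^{p+1})$ with $0\ne a\in\mathcal H$. Then $q\to\|JSa\|/\|a\|>0$, a contradiction. Hence $G/\|G\|$ lies in the image of a fixed ball under the compact operator $S$. This proves (a).

*Step 3: secants are nearly tangent.* Where $E\ne0$, put
$$\omega(\theta)=\inf_u\frac{\|E(\theta)-DE(\theta)u\|}{\|E(\theta)\|}\le1 .$$
We claim that $\sup\{\omega(\theta):\theta\in\Gamma,\ 0<\|E(\theta)\|\le t\}\to0$ as $t\downarrow0$, where an empty supremum is zero. Otherwise, for some $c>0$, the closure of $\{\omega>c\}$ contains a zero of $E$. By (F2), an analytic arc from that zero lies in $\{\omega>c\}$ for $t>0$. Along it, $E(\theta(t))=t^pa+O(t^{p+1})$ with $p\ge1$ and $a\ne0$. Differentiating the power series gives
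$$DE(\theta(t))\,\frac{t\,\theta'(t)}p=t^pa+O(t^{p+1}).$$
Thus $\omega(\theta(t))=O(t)$, a contradiction. Now (F3) gives $\omega\le C\|E\|^\gamma$. Applying $S$ and using Step 2 proves (b). ∎

### A.3 Completion of the Proof of Theorem 6.1

We drop the index $h$.

**Parts (i) and (ii).** For an analytic class, apply Lemma A.1(b) to $f(\theta)-Q$. Apply Lemma A.1(a) to $(\theta,u)\mapsto Df(\theta)u$ on $\Theta\times[-1,1]^d$.

At a regular point, (i) holds with $\gamma=1$ because $\Psi(y)-D\Psi(y)y=O(\|y\|^2)$. For small $\rho$, the unit tangent vectors lie in the compact set $\{D\Psi(y)g:\|y\|\le2\rho,\ \|g\|\le2\}$, which gives (ii). Finally take the smallest $\gamma$ over the stages.

**Part (iii).** Let $k$ be the maximal rank of $Df$ on its connected domain. The rank equals $k$ almost everywhere, because a nonzero analytic minor vanishes only on a null set. Let $\Theta'$ be a finite union of closed cubes in the domain with $\Theta\subset\operatorname{int}\Theta'$.

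For $\theta,\theta'\in\Theta'$, say that $\theta'$ *shadows* $\theta$ if two conditions hold:

- $T(\theta)\subset T(\theta')$;
- the image under $f$ of each neighborhood of $\theta'$ in $\Theta'$ contains the image of some neighborhood of $\theta$ in $\Theta'$.

Let $N$ be the set of $\theta$ for which some $\theta'$ with $f(\theta')=f(\theta)$ fails to shadow $\theta$. All these conditions can be expressed through inner products of $Jf$ and its derivatives, so $N$ is definable. If $N$ had interior, (F4) would give a $C^1$ choice of failing points $\theta'(\theta)$ with $f(\theta'(\theta))=f(\theta)$ on an open set. By the chain rule and continuity, $\theta'(\theta)$ would shadow $\theta$. Hence $N$ is null.

Fix $\theta^*\in\operatorname{int}\Theta\setminus N$ of rank $k$. Put $Q=f(\theta^*)$ and $\mathcal G=T(\theta^*)$, and let $\Pi$ be a bounded projection onto $\mathcal G$. Take any $\theta'\in\Theta$ with $f(\theta')=Q$. It shadows $\theta^*$, so $T(\theta')=\mathcal G$ and the rank is $k$ near $\theta'$.

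The map $y=\Pi(f-Q)$ is a submersion at $\theta'$. Complete it to local coordinates $(y,z)$. We have $\ker Df\subset\ker Dy$, and the dimensions agree, so $\partial_zf=0$. Thus near $\theta'$,
$$f=Q+\Psi_{\theta'}(y),\qquad\Pi\Psi_{\theta'}(y)=y,\qquad T(\theta)=\operatorname{range}D\Psi_{\theta'}(y).$$
Since $D\Psi_{\theta'}(0)$ has range $\mathcal G$, it is the identity.

By shadowing, for small $y$ the function $Q+\Psi_{\theta^*}(y)$ is a value of $f$ near $\theta'$. Applying $\Pi$ shows that $\Psi_{\theta'}=\Psi_{\theta^*}$ near $0$. As $\theta^*$ is interior, this common map takes a small ball into $\mathcal F-Q$. By compactness, any open cover of the fiber $\{\theta'\in\Theta:f(\theta')=Q\}$ contains all $\theta\in\Theta$ with $f(\theta)$ close enough to $Q$. Hence $Q$ is regular. ∎

### A.4 Proof of Proposition 5.5

**(a)** Take open cubes containing $\Theta_h$ and the closure of $\phi(\mathcal X)$. The function $F_h$ has a bounded holomorphic extension to a product of convex complex neighborhoods of their closures. Let $\mathcal E$ be the space of bounded holomorphic functions on the second neighborhood that are real at real points. By Cauchy's estimates, $\theta\mapsto F_h(\theta,\cdot)$ is analytic into $\mathcal E$. Composition with $\phi$ is a contraction from $\mathcal E$ to $\mathcal B$, so $\mathcal F_h$ is analytic.

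Suppose the support has positive measure. A continuous $g$ with $\|g\circ\phi\|_2=0$ vanishes on the support. By the identity theorem, $g\mapsto\|g\circ\phi\|_2$ therefore vanishes only at $0\in\mathcal E$. It is continuous, so it is bounded below on compact subsets of the unit sphere. By Lemma A.1(a), the normalized differences $F_h(\theta,\cdot)-F_h(\theta^*_h,\cdot)$ and the normalized tangent vectors lie in such a subset. This gives coverage. If instead the support contains $\phi(\mathcal X)$, argue in the same way in the space of continuous functions on the support.

**(b)** The Jacobian is block triangular with diagonal blocks $\Sigma_h$, so each $\Sigma_h$ is positive definite. Suppose $f_h(\theta')=Q_h$ holds $\bar\mu$-almost everywhere. Use $\theta_j^*$ at stages $j>h$ and $\theta'$ at stage $h$. At stages $j<h$, use parameters of the successive Bellman backups, which exist by completeness. This gives a root of $Z$, so $\theta'=\theta_h^*$.

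A Taylor expansion near $\theta_h^*$ and compactness elsewhere now give
$$c|\theta-\theta^*_h|\le\|f_h(\theta)-Q_h\|_2\le\|f_h(\theta)-Q_h\|\le C|\theta-\theta_h^*| .$$
The gradient covariance stays uniformly positive definite near $\theta_h^*$, so coverage holds. Regularity holds with $\Psi_h(u^\top\nabla f_h(\theta_h^*))=f_h(\theta^*_h+u)-Q_h$. ∎

## Appendix B. Proof of Theorems 6.2 and 6.3 and Corollary 7.1

Let $n\ge3$ and $\delta\in(0,1)$, and write $\iota=\log(n/\delta)$ and $\Delta=Q-\widetilde Q$. Concentration inequalities are always applied to episode averages, which are i.i.d.

### B.1 The Pilot

**Lemma B.1.** *With probability at least $1-\delta$, FQE on $n$ episodes satisfies $\|\Delta\|\le C\sqrt{\iota/n}$.*

*Proof.* Put $e=\sqrt{\iota/n}$. The classes are bounded, so we may assume $e\le1$. Since $f_h$ is Lipschitz on $\Theta_h$, the set $\mathcal F_h-Q_h$ has a $1/n$-net of size at most $Cn^d$. Apply Hoeffding's inequality on the nets and use $1/n\le e^2$. With probability at least $1-\delta$, for all $h$ and $g\in\mathcal F_h-Q_h$,
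$$|\mathbb E_{\mathcal D_1}g\varepsilon_h|+\big|\mathbb E_{\mathcal D_1}g^2-\|g\|_2^2\big|\le Ce\|g\|+Ce^2 .$$
Comparing the losses of $\widetilde Q_h$ and $Q_h$ gives
$$\mathbb E_{\mathcal D_1}\Delta_h^2\le2|\mathbb E_{\mathcal D_1}\Delta_h\varepsilon_h|+2\|\Delta_h\|\|\Delta_{h+1}\| .$$
By coverage, $L^{-2}\|\Delta_h\|^2\le C(e+\|\Delta_{h+1}\|)\|\Delta_h\|+Ce^2$. Hence $\|\Delta_h\|\le C(e+\|\Delta_{h+1}\|)$, and backward induction finishes the proof. ∎

### B.2 Balancing Weights

**Lemma B.2.** *Let $T=\prod_hT_h$ be finite-dimensional, with $\|g\|\le L\|g\|_2$ on each $T_h$. The map $u\mapsto b(u,\cdot)$ from $T$ to its dual is invertible, and its inverse has norm at most $C_0=HL^{H+1}$. The same holds with $2C_0$ for any bilinear form within $1/(2C_0)$ of $b$ in norm.*

*Proof.* Let $\lambda=\sum_h\lambda_h$ be a functional of norm at most one, and set $u_0=0$. The equation $b(u,\cdot)=\lambda$ reads
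$$\langle u_h,g\rangle=\lambda_h(g)+\langle u_{h-1},Pg\rangle\qquad\text{for all }g\in T_h .$$
This determines $u_1,\dots,u_H$ in turn. Taking $g=u_h$ gives $\|u_h\|_2\le L(1+\|u_{h-1}\|_2)$, so $\|u\|\le HL^{H+1}$. A Neumann series gives the last claim. ∎

Define the imbalance
$$\beta(w,T)=\sup\{|b(w,g)-\mu_1(g_1)|:g\in T,\ \|g\|\le1\}.$$

**Lemma B.3.** *For every $\eta>0$ there is an integer $M$ with the following property. If $\max_h\|f_h(\theta_h)-Q_h\|\le1/M$, then some $w^0\in\operatorname{span}(\psi_1,\dots,\psi_M)^H$ satisfies*
$$\|w^0\|\le M,\qquad\beta\Big(w^0,\prod_hT_h(\theta_h)\Big)<\eta,\qquad\operatorname{sd}(w^0)<\bar\sigma+\eta .$$

*Proof.* Otherwise take a counterexample for each $M$, with tangent space $T^M$. Along a subsequence, $T^M\to T\in\mathbb T$. Choose $w$ balancing $T$ with $\operatorname{sd}(w)<\bar\sigma+\eta$. Both $\operatorname{sd}$ and $\beta(\cdot,T)$ are continuous on $L^2(\bar\mu)^H$. So some finite dictionary combination $w^0$ has $\operatorname{sd}(w^0)<\bar\sigma+\eta$ and $\beta(w^0,T)<\eta$.

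Elements of the unit balls of $T^M$ have bounded coefficients in the converging bases. Any sequence of them therefore has a subsequence converging uniformly to a point in the unit ball of $T$. Hence $\limsup\beta(w^0,T^M)\le\beta(w^0,T)<\eta$. For large $M$ this is a contradiction. ∎

### B.3 Bias and Variance

**Lemma B.4.** *Let $\epsilon=\iota/\sqrt n$ and $\eta\in(0,1)$. With probability at least $1-\delta$,*
$$\big|\mathbb E[Y\mid\mathcal D_1,\mathcal D_2]-v_\pi\big|\le C\Lambda\epsilon^{1+\gamma},\qquad\sigma_K\le\bar\sigma+\eta+C_\eta\Lambda\epsilon .$$
*If every $Q_h$ is regular, then also $\sigma_K\ge\bar\sigma-C\Lambda\epsilon$ on this event.*

*Proof.* We always have $|Y|\le C\Lambda$. We may therefore assume that $\epsilon$ is below a small constant, which depends on $\eta$ only for the second claim. Since $\epsilon\ge n^{-1/2}$, this makes $n$ and $\Lambda$ large. By Lemma B.1, $\|\Delta\|\le C\epsilon\le\rho$ with probability at least $1-\delta/2$. Condition on such a $\mathcal D_1$.

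*Step 1: concentration.* The spaces $W$ and $\widetilde T$ have dimension at most $H(d+\Lambda)$. Their unit balls have $1/n$-nets of log-cardinality at most $C\log^2n$. Apply Hoeffding's inequality and Lemma E.1(b) on these nets. Replacing $\varepsilon_h$ by $\widetilde\varepsilon_h$ changes the empirical standard deviation by at most $C\|w\|\|\Delta\|$. So, with probability at least $1-\delta/2$, for all $w\in W$ and $g\in\widetilde T$,
$$|\widehat b(w,g)-b(w,g)|\le C\epsilon\|w\|\|g\|,\qquad|\widehat{\operatorname{sd}}(w)-\operatorname{sd}(w)|\le C\epsilon\|w\| .\tag{B.1}$$

*Step 2: feasibility.* Let $w^0\in W$. Apply Lemma B.2 to the form $\widehat b$ and the functional $g\mapsto\mu_1(g_1)-\widehat b(w^0,g)$. This gives $u\in\widetilde T$ such that $w^0+u$ satisfies the balance constraint of Algorithm 1, and
$$\|u\|\le2C_0\big(\beta(w^0,\widetilde T)+C\epsilon\|w^0\|\big).\tag{B.2}$$
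For $w^0=0$ we get $\|u\|\le2C_0\le\Lambda$, so the program is feasible. Then (B.1) gives $\beta(\widehat w,\widetilde T)\le C\Lambda\epsilon$.

*Step 3: bias.* Since $\widetilde\varepsilon_h=\varepsilon_h+\Delta_h(x)-\Delta^\pi_{h+1}(s')$, the bias equals $b(\widehat w,\Delta)-\mu_1(\Delta_1)$. By Theorem 6.1(i), $\Delta=g+R$ with $g\in\widetilde T$, $\|g\|\le C\epsilon$ and $\|R\|\le C\epsilon^{1+\gamma}$. The absolute bias is therefore at most
$$\beta(\widehat w,\widetilde T)\|g\|+(2H\Lambda+1)\|R\|\le C\Lambda\epsilon^{1+\gamma}.$$

*Step 4: variance.* The same formula for $\widetilde\varepsilon_h$ gives $|\sigma_K-\operatorname{sd}(\widehat w)|\le C\Lambda\epsilon$. Take $w^0$ from Lemma B.3 and $u$ from (B.2). For small $\epsilon$, the weight $w^0+u$ is feasible. By minimality of $\widehat w$ and (B.1),
$$\operatorname{sd}(\widehat w)\le\operatorname{sd}(w^0+u)+C\Lambda\epsilon\le\bar\sigma+C\eta+C\Lambda\epsilon .$$
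Here $C$ does not depend on $\eta$, so rescaling $\eta$ gives the upper bound.

At regular points, each $g\in\mathcal G$ is within $C\epsilon\|g\|$ of $(D\Psi_h(y_h)g_h)_h\in\widetilde T$. Hence $\beta(\widehat w,\mathcal G)\le C\Lambda\epsilon$. By Lemma B.2, some weight within $C\Lambda\epsilon$ of $\widehat w$ balances $\mathcal G$. Since $\mathbb T=\{\mathcal G\}$, this gives the lower bound. ∎

### B.4 Completion of the Proofs

**Theorem 6.2.** Use Lemma B.4 with $\delta=1/K$. On its event, $\sqrt m$ times the bias is at most $Ca_K$ in absolute value. Given $\mathcal D_1,\mathcal D_2$, the $m\ge K/2$ scores are i.i.d. and bounded by $C\Lambda$. Lemma E.1(c) gives (i).

Next apply Lemma E.1(a) to the centered scores and Lemma E.1(b) to their squares. With conditional probability at least $1-C/K$,
$$|\widehat\sigma-\sigma_K|\le C\Lambda\sqrt{\log K/K}\le Ca_K .\tag{B.3}$$
Suppose $\sigma_K\ge t$. By Lemma E.1(c), the conditional distribution function of $\sqrt m(\widehat v_\pi-v_\pi)/\sigma_K$ is within $Ca_K/t$ of $\Phi$. By (B.3), $|\widehat\sigma/\sigma_K-1|\le Ca_K/t$. We may assume this is at most $1/2$, since otherwise (ii) is trivial. Part (ii) now follows from $\sup_z|\Phi(z(1+c))-\Phi(z)|\le|c|$ for $|c|\le1/2$.

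Part (iii) follows from (i) and Lemma B.4, because $\eta$ is arbitrary and $m/K\to1$. ∎

**Theorem 6.3.** We may assume $\eta<1$. Use Lemma B.4 with $\delta/2$ and $\eta/2$, and Lemma E.1(a) with $t=\log(4/\delta)$. With probability at least $1-\delta$,
$$|\widehat v_\pi-v_\pi|\le\Big(\bar\sigma+\frac\eta2+C_\eta\Lambda\epsilon\Big)\sqrt{\frac{2t}m}+\frac{C\Lambda t}m+C\Lambda\epsilon^{1+\gamma}.$$
Put $\ell=\log(K/\delta)$. Then $\Lambda,t\le C\ell$ and $\epsilon\le C\ell^{3/2}/\sqrt K$. For large $K$ we have $(\bar\sigma+\eta/2)\sqrt{K/m}\le\bar\sigma+\eta$, and smaller $K$ are absorbed in $C_\eta$. This proves (i).

For (ii), assume that all $\chi_h^2$ are finite and fix $T\in\mathbb T$. Let $w_h$ be the Riesz representer of $\mu_h$ on $T_h+PT_{h+1}$, so that $\|w_h\|_2^2\le1+\chi_h^2$. For $g\in T$,
$$b(w,g)=\sum_h\mu_h(g_h-Pg_{h+1})=\mu_1(g_1),$$
so $w$ balances $T$. Since $r+Q^\pi_{h+1}\in[0,H-h+1]$, we have $\mathbb E[\varepsilon_h^2\mid x]\le(H-h+1)^2/4$. Minkowski's inequality then gives
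$$\operatorname{sd}(w)\le\frac1{2\sqrt H}\sum_h(H-h+1)\sqrt{1+\chi_h^2}.\tag{B.4}$$
This proves (ii). ∎

**Corollary 7.1.** By Lemma E.1(c), the bootstrap law is within $C\Lambda/\sqrt m$ of $\mathcal N(0,\widehat\sigma^2)$. Together with (B.3) and Theorem 6.2(i), this gives (i).

By Theorem 6.2(i), we can couple $\sqrt m(\widehat v_\pi-v_\pi)=\sigma_KN+O_P(a_K)$ with $N$ standard normal. Also $\widehat\sigma=\sigma_K+O_P(a_K)$ and $a_K\log K\to0$. This gives (ii).

For (iii), take $g_h\equiv H-h+1$ in the bound $\beta(\widehat w,\widetilde T)\le C\Lambda\epsilon$. This gives $\bar\mu(\sum_h\widehat w_h)=H+o_P(1)$. Conditioning on $(x,s')$,
$$\operatorname{sd}(\widehat w)^2\ge\frac cH\Big\|\sum_h\widehat w_h\Big\|_2^2\ge cH-o_P(1).$$
Since $\sigma_K=\operatorname{sd}(\widehat w)+o_P(1)$, Theorem 6.2(ii) finishes the proof. ∎

## Appendix C. Proof of Theorem 6.4

Let $\mathcal D$ be the whole sample and put $e=\sqrt{\log(4/\delta)/K}$. The error is bounded, so we may assume that $e$ is small. By Lemma B.1, with probability at least $1-\delta/4$, we have $\widetilde Q_h=Q_h+\Psi_h(y_h)$ with $\|y\|$ below any prescribed constant.

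The map $Q_h+\Psi_h$ takes values in $\mathcal F_h$. So $y_h$ is an interior minimizer of the loss in these coordinates, even if $\widetilde\theta_h$ lies on the boundary of $\Theta_h$. For all $w\in\mathcal G$, the first-order conditions give
$$\mathbb E_{\mathcal D}\sum_h\big(D\Psi_h(y_h)w_h\big)\big(\varepsilon_h-\Psi_h(y_h)+\Psi_{h+1}(y_{h+1})^\pi\big)=0 .$$
Insert the expansions
$$\Psi_h(y_h)=y_h+O(\|y\|^2),\qquad D\Psi_h(y_h)w_h=w_h+D^2\Psi_h(0)(y_h,w_h)+O(\|y\|^2\|w\|).$$
After a basis of $\mathcal G$ is fixed, the terms of order at most one in $y$ involve finitely many bounded functions. Apply Hoeffding's inequality to them, with total failure probability $\delta/4$. Uniformly over $w\in\mathcal G$ with $\|w\|\le C_0$,
$$b(w,y)=\mathbb E_{\mathcal D}\sum_hw_h\varepsilon_h+O(e\|y\|+\|y\|^2),\qquad\mathbb E_{\mathcal D}\sum_hw_h\varepsilon_h=O(e).$$
By Lemma B.2 and the Hahn–Banach theorem, some such $w$ has $b(w,y)=\|y\|$. As $e$ and $\|y\|$ are small, it follows that $\|y\|\le Ce$. Taking $w=w^*$ now gives
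$$\widehat v^{\rm FQE}-v_\pi=\mu_1(y_1)+O(e^2)=\mathbb E_{\mathcal D}\sum_hw_h^*\varepsilon_h+O(e^2).$$
The central limit theorem gives the normal limit. Lemma E.1(a) with $t=\log(4/\delta)$ gives the finite-sample bound.

Assume completeness and let $g\in\mathcal G_{h+1}$. For small $t$, we have $Q_h+P\Psi_{h+1}(tg)\in\mathcal F_h$. Hence $P\Psi_{h+1}(tg)=\Psi_h(z_t)$ for some $z_t\in\mathcal G_h$ with $\|z_t\|=O(t)$. This gives $tPg=z_t+O(t^2)$, so $Pg\in\mathcal G_h$.

Therefore $\mathcal G_h+P\mathcal G_{h+1}=\mathcal G_h$. The representers in the proof of Theorem 6.3(ii) lie in $\mathcal G$, so they equal $w^*$, and (B.4) bounds $\sigma$. Coverage implies $\nu_h\perp\ker\Sigma_h$, so $w^*_h=\dot f_h^\top\Sigma_h^+\nu_h$. Expanding $\operatorname{sd}(w^*)^2$ gives the variance formula. ∎

## Appendix D. Proof of Theorem 8.1

**(a)** There is one state, both policies are uniform on $\{1,\dots,d\}$, and rewards are Bernoulli$(1/2)$. Let $f(\theta)(x)=\frac12+\theta_x^2$ on $[-1,1]^d$. Coverage holds with $L=\sqrt d$. The weight $w=1$ balances every space, so $\bar\sigma\le1/2$.

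FQE returns $\frac12+\max(\bar r_x-\frac12,0)$ at $x$, where $\bar r_x$ is the mean observed reward there. The variables $\sqrt K(\bar r_x-\frac12)$ converge jointly to $\frac{\sqrt d}2N_x$. Averaging over $x$ gives the limit.

**A testing bound.** In (b) and (c) there is one state. The logged action $x$ is uniform on $[0,2\pi]$ and the target action is $0$, so $v_\pi=Q_1(0)$.

Let $I$ be a set of $M$ positive integers and let $a\in(0,1]$. Let $B$ be a random sign. Under $P_0$ it has conditional mean zero given $x$, and under $P_k$ it has conditional mean $a\cos kx$. By orthogonality of the cosines, if $Ka^2\le\log M$, then
$$\chi^2\Big(\frac1M\sum_{k\in I}P_k^{\otimes K},\ P_0^{\otimes K}\Big)=\frac{(1+a^2/2)^K-1}M\le1 .\tag{D.1}$$
The total variation distance is then at most $1/2$. So every test of $P_0^{\otimes K}$ against the mixture has average error at least $1/4$.

**(b)** Let $f(\theta)(x)=\frac12+\theta_1\cos(\theta_2x)$ on $[-1,1]\times[1,M]$. Proposition 5.5(a) applies. Each tangent space lies in the span of $\cos\omega x$ and $x\sin\omega x$ for some $\omega\ge1$. Their Gram matrix is continuous in $\omega$, is positive definite, and has a positive definite limit as $\omega\to\infty$. So $\|g\|\le c\|g\|_2$ on all tangent spaces, with $c$ absolute, and (B.4) gives $\bar\sigma\le c/2$.

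Take $r=(1+B)/2$, $I=\{1,\dots,M\}$ and $a=\sqrt{\log M/K}$. The value is $1/2$ under $P_0$ and $(1+a)/2$ under every $P_k$. Thresholding an estimator at the midpoint gives a test, and (D.1) proves the claim.

**(c)** *The class.* Choose disjoint sets $I_j$ of positive integers, of sizes $M_j=\lceil\exp(16^j)\rceil$ for $j\ge1$. Let $[0,1]$ be the interval of level $0$. In the interior of each interval of level $j-1$, choose disjoint nondegenerate closed intervals of level $j$, labeled by $\{0\}\cup I_j$.

To each of these with a nonzero label, attach a smooth $[0,1]$-valued bump that equals one on it. Choose the supports inside the parent interval, pairwise disjoint, and disjoint from the interval labeled $0$. Let $p_k$ be the sum of the finitely many bumps with label $k$, and define
$$f(\theta)(x)=\frac12+\sum_{j\ge1}c_j\sum_{k\in I_j}p_k(\theta)\cos kx,\qquad c_j=2^{-j-1}a_j,\qquad\theta\in[0,1].$$
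Here $a_j\in(0,1]$ decreases so fast that the $j$-th term has $C^j$ norm at most $2^{-j}$. Then $f$ is jointly $C^\infty$.

*Coverage.* Suppose $0<p_k(\theta)<1$ with $k\in I_j$. Then $\theta$ lies in an interval of each earlier level and in no interval of level $j$. Hence all other $p_{k'}(\theta)$ equal $0$ or $1$. The derivative of $p_{k'}$ vanishes wherever it equals $0$ or $1$. So every tangent vector is a multiple of one cosine and satisfies $\|g\|=\sqrt2\|g\|_2$.

Now consider the cosine coefficients of $g=f(\theta)-f(\theta')$. Apart from at most two, those of level $j$ lie in $\{0,\pm c_j\}$, and at most two per level are nonzero. Since $c_{j+1}\le c_j/2$, the absolute values of all coefficients sum to at most six times the largest. Hence $\|g\|\le6\sqrt2\|g\|_2\le9\|g\|_2$.

*The instances.* Let $\zeta=(\zeta_j)$ with $\zeta_j\in\{0\}\cup I_j$. Given $x$, draw independent signs $B_j$, with mean $a_j\cos(\zeta_jx)$ if $\zeta_j\ne0$ and mean zero otherwise. Put $r=\sum_j2^{-j-1}(1+B_j)\in[0,1]$. Its conditional mean is $f(\theta)$ for any $\theta$ in the nested intervals labeled by $\zeta$. The instance is therefore realizable, with value $\frac12+\sum_jc_j\mathbf 1\{\zeta_j\ne0\}$.

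*The lower bound.* Draw the $\zeta_j$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $I_j$. Let $K_j=\lfloor a_j^{-2}\log M_j\rfloor$ and
$$q_j(\zeta)=\mathbb P_\zeta\big(|\check v_{K_j}-v_\pi|\ge c_j/2\big).$$
Reveal all signs and all $\zeta_i$ with $i\ne j$. The signs $B_i$ with $i\ne j$ carry no information on $\zeta_j$, so (D.1) gives $\mathbb Eq_j\ge1/4$. By the reverse Fatou lemma, some $\zeta$ has $\limsup_jq_j(\zeta)\ge1/4$. Since $K_j\to\infty$ and $\sqrt{K_j}\,c_j/2\ge2^{j-3}$, this instance proves (c). ∎

## Appendix E. Technical Lemmas

**Lemma E.1.** *Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$, variance $\tau^2$ and average $\bar X$, and let $t>0$.*

*(a) If $|X_i-\mu|\le B$, then $|\bar X-\mu|\le\tau\sqrt{2t/n}+2Bt/(3n)$ with probability at least $1-2e^{-t}$.*

*(b) If $X_i\in[0,B^2]$, then $|\sqrt{\bar X}-\sqrt\mu|\le3B\sqrt{t/n}$ with probability at least $1-2e^{-t}$.*

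*(c) If $|X_i-\mu|\le B$, then the law of $\sqrt n(\bar X-\mu)$ is within $B/\sqrt n$ of $\mathcal N(0,\tau^2)$ in $W_1$. If $\tau>0$, it is also within $B/(\tau\sqrt n)$ in Kolmogorov distance.*

*Proof.* Part (a) is Bernstein's inequality. Part (c) follows from Goldstein (2010) and the Berry–Esseen theorem, using $\mathbb E|X_i-\mu|^3\le B\tau^2$.

For (b), put $u=B\sqrt{t/n}$. Since $\tau^2\le B^2\mu$, part (a) gives $|\bar X-\mu|\le u\sqrt{2\mu}+u^2$. If $\sqrt\mu\ge u$, divide by $\sqrt\mu$. Otherwise use $|\sqrt{\bar X}-\sqrt\mu|\le|\bar X-\mu|^{1/2}$. ∎
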